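\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\logg}{\log^{(2)}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Lower semicomputable semimeasures with a universal upper semicomputable sumtest}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A non-negative function $f$ on bitstrings is a sumtest for a semimeasure $P$ if $\sum P(x)f(x)\le 1$. It is known that no upper semicomputable sumtest for the universal semimeasure $m$ dominates all the others, and that the same holds for $m(x)m(y)$. We ask how much a semimeasure must be changed before such a universal test appears.

Let $G$ be computable with positive integer values. We show that some lower semicomputable semimeasure dominating $m(x)/G(|x|)$ has a universal upper semicomputable sumtest if and only if $G$ is superpolynomial. A computable probability measure $Q$ is dominated by a lower semicomputable semimeasure with such a test if and only if all moments of $\log(1/Q(x))$ are finite. For independence tests, the corresponding condition on the marginals is that $\sum Q(x)^\varepsilon$ is finite for all $\varepsilon>0$. Finally, an enumerable set computes a lower semicomputable semimeasure with such a test if and only if it is high.
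\end{abstract}

\noindent\textsc{Keywords:} sumtest -- universal semimeasure -- independence test -- high degree

\section{Introduction}

Let $P$ be a \emph{semimeasure}, i.e.\ a non-negative function on bitstrings whose sum is at most one. A \emph{sumtest} for $P$ is a function $f$ with non-negative real values such that
\[
 \sum_x P(x)f(x)\le 1\,.
\]
A large value $f(x)$ is evidence against the hypothesis that $x$ was sampled from $P$. We say that $f$ \emph{dominates} $g$ if $g\le cf$ for some constant $c$. A sumtest that dominates all others in some class gives, up to a constant factor, all the evidence that this class can give.

For lower semicomputable $P$ it is natural to use upper semicomputable sumtests, because when the approximation of $P$ grows, the sumtest may have to shrink. From now on \emph{test} means upper semicomputable sumtest. A test for $P$ is \emph{universal} if it dominates all tests for $P$. Let $m$ be a lower semicomputable semimeasure that dominates all others (see~\cite{LV}). The following is known.
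\begin{itemize}
\item There is no universal test for $m(x)m(y)$, the semimeasure that represents the hypothesis of independence~\cite{BT}.
\item Every test for $m$ is $O(|x|(\log|x|)^2)$, and none is universal~\cite[Theorem 3, Corollary 7]{B}. The second statement was left open in~\cite{BT}.
\item Each lower semicomputable $P$ has a family of tests $u_h$, indexed by computable time bounds $h$, such that every test is dominated by a member of the family~\cite[Theorem 1]{B}.
\end{itemize}
To our knowledge, no lower semicomputable semimeasure was known for which this family has a top element.\footnote{As we recall it, \cite{BT} also excludes universal tests for computable semimeasures, and conjectures that no lower semicomputable semimeasure has one. We have not rechecked the wording. Theorem~\ref{th:m} refutes that statement. It also does so for integer valued tests on a logarithmic scale, since $\lfloor\log e\rfloor$ is upper semicomputable whenever $e\ge1$ is.}

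In algorithmic information theory one often ignores errors $O(\log|x|)$ in $\log m(x)$. In statistics one often allows a hypothesis to be contaminated by a small amount of another distribution. This raises a question: does the absence of a universal test survive such changes, and if not, how large a change is needed?

Our first result is that logarithmic precision is exactly the boundary. Call $G$ \emph{superpolynomial} if $G(n)/n^a\to\infty$ for every $a$. For computable $G$ with positive integer values, some lower semicomputable semimeasure dominating $m(x)/G(|x|)$ has a universal test if and only if $G$ is superpolynomial (Theorem~\ref{th:m}). Such a semimeasure can thus agree with $m$ within a factor $O(|x|^{\log\log|x|})$ on long strings, but not within a polynomial factor. We also show that a universal test for a lower semicomputable semimeasure is never polynomially bounded. Hence the second statement quoted above about $m$ is a consequence of the first.

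For a computable probability measure $Q$, the answer depends only on the sizes of the probabilities (Theorem~\ref{th:Q}). An arbitrarily small lower semicomputable contamination of $Q$ can have a universal test if and only if all moments of $\log(1/Q(x))$ are finite. The product of two such contaminations can have a universal test if and only if all R\'enyi entropies of $Q$ of positive order are finite. For example, $Q(i)\propto i^{-2}$ on the positive integers satisfies only the first condition, and the geometric distribution satisfies both. It is asked in~\cite{B} whether ever better independence tests approach an ideal one. Among upper semicomputable tests, an ideal one does exist for suitable marginals with light tails.

The semimeasures that we construct are not computable, and we determine how far from computable they must be. An enumerable set computes a lower semicomputable semimeasure with a universal test if and only if it is high (Theorem~\ref{th:high}).

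Two ideas are adapted from~\cite{B}: deleting strings from a list when their weight grows (Theorem 6 there), and increasing weights by constant factors until a test has to decrease (Theorem 3 there). The schedule in Section~\ref{sec:construction} is a variant of the method of expansionary stages, and Section~\ref{sec:high} uses high permitting; see~\cite{Soare} for both.

Logarithms have base two, and $\logg=\log\log$. We use that $m(x)$ dominates $2^{-|x|}/(|x|+1)^2$. Note that semimeasures that dominate each other have the same tests up to constant factors.

\section{Lower bounds for universal tests}

For a semimeasure $Q$, let $q_1\ge q_2\ge\dots$ be its nonzero values with multiplicity, followed by zeros if there are only finitely many. We consider two conditions:
\begin{align}
 &\text{for every $a$ and all large $N$:} && q_N\le 1/(N\log^a N)\,, \label{eq:moments}\\
 &\text{for every $a$ and all large $N$:} && q_N\le N^{-a}\,. \label{eq:renyi}
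\end{align}
Both are inherited by semimeasures that $Q$ dominates.

Condition~\eqref{eq:moments} holds if and only if $\sum Q(x)\log^a(1/Q(x))<\infty$ for all $a>0$. Indeed, since $q_i\le1/i$, this sum is at least $(N/2)q_N\log^a(N/2)$ for all $N\ge2$. For the converse, use that $t\log^a(1/t)$ increases near zero. Similarly, \eqref{eq:renyi} holds if and only if $\sum Q(x)^\varepsilon<\infty$ for all $\varepsilon>0$, because this sum is at least $Nq_N^\varepsilon$.

We first show that if a universal test is small on many objects, then some of these objects have a large weight.

\begin{lemma}\label{lem:mass}
Let $W$ be a lower semicomputable semimeasure on strings or on pairs, with a universal test $e$. Let $v$ be a positive computable function. Let $\mathcal F$ be an enumerable family of finite sets of unbounded size, such that $e<v(|A|)$ on each $A\in\mathcal F$. Then for infinitely many $N$, some $A\in\mathcal F$ of size $N$ contains distinct $z_1,\dots,z_{\lceil N/2\rceil}$ with
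\[
 W(z_r)>\frac{1}{r\,v(N)\logg N}\qquad\text{for all $r$.}
\]
\end{lemma}

\begin{proof}
Order the objects by a computable numbering. Compute sets $A_1,A_2,\dots$ in $\mathcal F$, of sizes $N_j$ with $\logg N_j\ge4^j$, such that the last $\lceil N_j/2\rceil$ elements of $A_j$ come after all elements of the earlier sets. Put these last elements in a list $L_j$. The lists are disjoint and their union is decidable.

When $L_j$ has $r\ge1$ elements left, wait until one of them is seen to satisfy $W(z)>4^{-j}/(r\,v(N_j))$. Call it $z_r$, delete it, and repeat. The elements that are never deleted have total weight at most $4^{-j}/v(N_j)$. Let $f$ equal $2^jv(N_j)$ on these elements, for all $j$, and let $f$ be zero elsewhere. Then $f$ is upper semicomputable and $\sum Wf\le\sum_{j\ge1}2^{-j}=1$.

By universality, $f\le ce$ for some $c$. Since $e<v(N_j)$ on $A_j$, the list $L_j$ becomes empty whenever $2^j\ge c$. Its deleted elements satisfy the lemma.
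\end{proof}

\begin{proposition}\label{prop:lower}
Let $e$ be a universal test for a lower semicomputable semimeasure $P$. For every $a$ and all large $N$, fewer than $N$ strings satisfy $e(x)<\log^aN$. Moreover, $P$ satisfies~\eqref{eq:moments}.
\end{proposition}

\begin{proof}
Call a multiple $a$ of $1/2$ \emph{bad} if for infinitely many $N$ there are $N$ strings with $e(x)<\log^aN$. Suppose that $a$ is bad. The finite sets $A$ with $|A|\ge4$ on which $e<\log^a|A|$ can be enumerated, because $e$ is upper semicomputable. By Lemma~\ref{lem:mass}, for infinitely many $N$ there are distinct strings $z_1,\dots,z_{\lceil N/2\rceil}$ with
\[
 P(z_r)>\frac1{r\,\ell^a\log\ell}\,,\qquad\text{where }\ell=\log N\,.
\]
For $a<0$ and large $N$ this gives $P(z_1)>1$. Hence no negative $a$ is bad.

We show that $a-1/2$ is bad as well. Since $e$ is a sumtest,
\[
 \sum_r e(z_r)/r\le\ell^a\log\ell\,.
\]
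Let $M=\lceil\sqrt N\rceil$ and $b=5\ell^{a-1}\log\ell$. If fewer than $M$ of the $z_r$ satisfied $e(z_r)<b$, then for large $N$ the sum would be at least
\[
 b\sum_{M\le r\le N/2}\frac1r\;\ge\;\frac{b\ell}4\;>\;\ell^a\log\ell\,.
\]
So $M$ strings satisfy $e(x)<b$, and $b<\log^{a-1/2}M$ for large $N$. Thus $a-1/2$ is bad. By induction no $a$ is bad, which is the first claim.

Let $p_N>0$ be the $N$-th largest value of $P$. At least half of the $N$ heaviest strings satisfy $e(x)\le2/(Np_N)$. By the first claim, $2/(Np_N)\ge\log^{a+1}\lceil N/2\rceil$ for every $a$ and large $N$. This implies~\eqref{eq:moments}.
\end{proof}

\noindent\emph{Remark.} In particular, a lower semicomputable semimeasure of infinite Shannon entropy has no universal test. This covers both $m(x)$ and $m(x)m(y)$. It also covers every positive computable $P$. Indeed, multiplying $P$ by a positive computable function and dividing the tests by it preserves universality, so we may assume that $P(x)=2^{-|x|}/(|x|+2)^2$.

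\medskip
For a product the restriction is much stronger. The reason is that weight on $N$ disjoint pairs forces weight on about $N^2$ other pairs.

\begin{proposition}\label{prop:lowerProduct}
Let $P_1$ and $P_2$ be lower semicomputable semimeasures that both dominate a semimeasure $Q$. If $W(x,y)=P_1(x)P_2(y)$ has a universal test $e$, then $Q$ satisfies~\eqref{eq:renyi}.
\end{proposition}

\begin{proof}
A \emph{matching} is a set of pairs with distinct first components and distinct second components. We use the following observation.

\smallskip
\emph{If $W\ge\theta>0$ on $X\times Y$ and $|X|=|Y|=M$, then $e\le2/(\theta M^2)$ on some matching of size $\lceil M/2\rceil$.}
\smallskip

Indeed, the sum of $e$ over $X\times Y$ is at most $1/\theta$. Split $X\times Y$ into $M$ matchings of size $M$. On one of them the sum is at most $1/(\theta M)$, and at least half of its pairs satisfy the bound.

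Now call a multiple $a$ of $1/2$ \emph{bad} if for infinitely many $N$ we have $e<N^a$ on some matching of size $N$. Suppose that $a$ is bad, and apply Lemma~\ref{lem:mass} to these matchings. As before, $a<0$ gives $W(z_1)>1$, so no negative $a$ is bad. In general we obtain, for infinitely many $N$, a matching of $\lceil N/2\rceil$ pairs on which
\[
 W>\theta=1/(N^{a+1}\logg N)\,.
\]
Number these pairs $(x_i,y_i)$ so that $P_1(x_i)$ is non-increasing. For $i\le i'$ we have $W(x_i,y_{i'})\ge W(x_{i'},y_{i'})>\theta$. Let $M=\lfloor N/4\rfloor$, and apply the observation to the first $M$ strings $x_i$ and the last $M$ strings $y_i$. It gives a matching of size $\lceil M/2\rceil$ on which $e\le O(N^{a-1}\logg N)$. Hence $a-1/2$ is bad, and by induction no $a$ is bad.

Finally, there is a $\gamma>0$ such that $W\ge\gamma q_N^2$ on all pairs formed from the $N$ heaviest strings of $Q$. If $q_N>0$ and $N$ is large, the observation implies $2/(\gamma q_N^2N^2)\ge\lceil N/2\rceil^a$. Since $a$ is arbitrary, \eqref{eq:renyi} follows.
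\end{proof}

\section{Construction of universal tests}\label{sec:construction}

We build a semimeasure and its universal test $e$ together. The difficulty is that $e$ can never increase, while an opposing test $f$ may remain large on strings where $e$ has already decreased. Our response is to increase the semimeasure on those strings until $f$ is forced below $e$. Afterwards $e$ only has to follow $f$ downwards, and most of its remaining value can be given up. First we describe this procedure and its cost. Then we schedule it for all $f$, without knowing which of them are tests.

Strings and pairs are treated simultaneously. In the \emph{unary case}, $C_n$ is the set of strings of length $n$, and $W=P$. In the \emph{binary case}, $C_n$ is the set of pairs whose longest component has length $n$, and $W(x,y)=P(x)P(y)$. We call $C_n$ \emph{level} $n$. Level $n'$ \emph{affects} level $n$ if $n'=n$ in the unary case, and if $n'\le n$ in the binary case. Thus $W$ on $C_n$ depends only on the values of $P$ at lengths that affect $n$.

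Let $f_0,f_1,\dots$ be an effective list of all upper semicomputable functions on $\bigcup_n C_n$ with values in $[0,\infty]$. Let $f_{j,s}$ be a computable non-increasing approximation of $f_j$ whose values are rational or infinite.

The construction proceeds in stages $s=1,2,\dots$ and maintains two positive rational functions: $P$, which never decreases, and the \emph{reserve} $\rho$, which never increases and has the same domain as $W$. We write $P_s,W_s,\rho_s$ for the values at the end of stage $s$, and $P,W,\rho$ for their limits. At the end $P$ will be multiplied by a constant to make it a semimeasure.

A \emph{run for $f_j$ on level $n$} is a series of \emph{moves}, made at stages that need not be consecutive. If its first move is at stage $s$, then its \emph{ceiling} $c$ is the restriction of $\rho_{s-1}$ to $C_n$. A move at stage $s$, including the first move, does one of two things:
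\begin{itemize}
\item if $f_{j,s}\le c$ on $C_n$, the run \emph{finishes} and makes no more moves;
\item otherwise, it doubles $P$ on some strings of length $n$.
\end{itemize}
For a given computable function $k$, the schedule will have the following property.
\begin{itemize}
\item[(S)] On level $n$, at most $k(n)$ runs are started and at most one move is made per stage. A run for $f_j$ on level $n$ moves at stage $s$ only if $\sum_{z\in C_n}W_{s-1}(z)f_{j,s}(z)<2$.
\end{itemize}

\begin{lemma}\label{lem:rules}
Consider one of the following situations.
\begin{enumerate}
\item[(i)] In the unary case, $G$ is computable and superpolynomial with positive integer values, and we require $\rho_0(x)\le G(|x|)$.
\item[(ii)] In the binary case, $u$ is computable with positive rational values, $u(n)2^{an}\to0$ for every $a$, and we require $P_0(x)=u(|x|)$.
\end{enumerate}
There are a computable $k$ with $k(n)\to\infty$ and computable rules for $P$ and $\rho$ such that, for every schedule satisfying (S), each run makes finitely many moves and
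\[
 \rho>0\,,\qquad\sum P<\infty\,,\qquad\sum W\rho<\infty\,.
\]
\end{lemma}

\begin{proof}
(i) Let $P_0(x)=2^{-3|x|}$. For $n\le1$, let $k(n)=0$ and $\rho_0=1$ on $C_n$. For $n\ge2$, let $k(n)$ be the largest $k$ with $n^{3k}\le\min\{G(n),2^n\}$, and let $\rho_0=n^{3k(n)}$ on $C_n$. The first move of each run divides the reserve on $C_n$ by $n^3$. So the reserve is constant on each level and at least $1$, and every ceiling is at least $8$. A move that does not finish the run doubles $P(x)$ for exactly those $x\in C_n$ with $f_{j,s}(x)>c$.

By (S), these $x$ have total weight less than $2/c$ before the move. Hence the move adds less than $2/c$ to $\sum P$. The set of these $x$ can only shrink during the run. If the run makes $t$ doublings, then some $x$ takes part in all of them, and before the last one
\[
 2^{t-1}2^{-3n}\le P_{s-1}(x)<2/c<1\,.
\]
Thus $t\le3n$, and the whole run adds at most $6n/c$.

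Let $\rho$ be the final reserve on a level $n\ge2$. From the last run to the first, the ceilings on this level are $n^3\rho,n^6\rho,\dots$ Therefore
\[
 \rho\sum_{|x|=n}P(x)\le\rho\,2^{-2n}+6n\left(n^{-3}+n^{-6}+\cdots\right)\le2^{-n}+7/n^2\,.
\]
Since $\rho\ge1$, both sums in the lemma are finite.

(ii) Let $\rho_s(z)=2^{-3n}/W_s(z)$ for $z\in C_n$ and all $s$. A move that does not finish the run doubles $P$ on all strings of length $n$, which at least doubles $W$ on $C_n$. After $3n+1$ doublings by a run with ceiling $c$, the current $W$ is at least $2/c$ on $C_n$. By (S), the next move of this run finishes it.

Let $k(n)$ be the largest $k\ge0$ with $u(n)2^{(3n+1)k}\le4^{-n}$, and zero if there is none. Then $k(n)\to\infty$, and $P(x)\le4^{-|x|}$ for all long $x$. Each value of $W$ changes finitely often, so $\rho>0$. Finally, $|C_n|<4^{n+1}$ gives $\sum W\rho\le\sum_n4\cdot2^{-n}$.
\end{proof}

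\begin{proposition}\label{prop:schedule}
In both situations of Lemma~\ref{lem:rules}, there are a computable schedule satisfying (S) and an upper semicomputable $e$ such that $\rho\le e\le\rho_0$, $\sum We<\infty$, and $e$ dominates every upper semicomputable $f\ge0$ with $\sum Wf\le1$.
\end{proposition}

\begin{proof}
For $r<s$ let
\[
 V_s(r)=\Big\{j:\sum_{n\le r}\sum_{z\in C_n}W_r(z)f_{j,s}(z)<2\Big\}\,.
\]
Membership can be decided at the start of stage $s$. This set grows with $s$ and shrinks with $r$. We say that $j$ \emph{passes} $r$ if $j\in V_s(r)$ for some $s$. Let $V$ be the set of all $j$ that pass every $r$. If $\sum Wf_j\le1$ then $j\in V$, and if $j\in V$ then $\sum Wf_j\le2$.

\medskip
\emph{The schedule.} A non-empty finite set $S$ is an \emph{initial segment} of a set $T$ if $S=T\cap[0,\max S]$. A \emph{job} is a pair $(S,n)$ with $S$ non-empty and $\sum_{j\in S}2^j\le k(n)$. It carries out a single run for $f_{\max S}$ on level $n$. One should think of $S$ as a guess for an initial segment of $V$.

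The job $(S,n)$ is \emph{open} at stage $s$ if $s>n$, its run has not finished before stage $s$, and $S$ is an initial segment of $V_s(n)$. The \emph{stamp} of level $n$ at stage $s$ is the maximum of $n$ and all earlier stages at which a move was made on a level that affects $n$. An open job $(S,n)$ moves at stage $s$ if and only if
\begin{enumerate}
\item[(M1)] $S\subseteq V_s(r)$, where $r$ is the stamp of level $n$, and
\item[(M2)] there is no open job $(S',n')$ such that $S'$ is a proper initial segment of $S$ and $n'$ affects $n$.
\end{enumerate}
All moves of a stage are made simultaneously.

There are $k(n)$ jobs on level $n$. Of two open jobs on the same level, one has a set that is a proper initial segment of the other's, so at most one of them moves. For the stamp $r$ we have $n\le r$ and $W_{s-1}=W_r$ on $C_n$, so (M1) gives the inequality in (S). Hence (S) holds, and by Lemma~\ref{lem:rules} each level has finitely many moves.

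\medskip
\emph{The test.} A run for $f_j$ on level $n$ is \emph{cancelled} when, at the stage of its first move or later, a job $(S',n')$ moves such that $n'$ affects $n$ and $j\notin S'$. Cancellation has no influence on the schedule. For $z\in C_n$, let $e_s(z)$ be the maximum of $\rho_s(z)$ and the numbers
\[
 \min\left\{c(z),\,2^{-j}f_{j,s}(z)\right\},
\]
one for each run on level $n$ that has been started and not cancelled by the end of stage $s$. Here $f_j$ is the function of the run and $c$ is its ceiling. A run that starts at stage $s$ has ceiling $\rho_{s-1}\le e_{s-1}$, so $e_s\le e_{s-1}$. Thus $e=\lim e_s$ is upper semicomputable and $\rho\le e\le\rho_0$.

\medskip
\emph{The sum is finite.} Let $Z_j$ be the union of the levels that have a run for $f_j$ which is started and never cancelled. We claim that
\begin{equation}\label{eq:budget}
 \sum_{z\in Z_j}W(z)f_j(z)\le8\,.
\end{equation}
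This is clear if $j\in V$ or $Z_j$ is empty. Otherwise, let $r_j$ be the largest number that $j$ passes. Consider such a run on level $n$, started at stage $s$ with stamp $r$. By (M1), $n\le r\le r_j$.

Suppose that some level affecting $n$ has moves at stages $t$ and $t'$ with $r_j<t<t'$. By the definition of $r$, we have $t'\ge s$. Since the run is not cancelled, $j$ belongs to the set of the job that moves at $t'$. The stamp of its level is at least $t$, so $j$ passes $t$ by (M1). This contradicts $t>r_j$.

Hence each level affecting $n$ has at most one move after stage $r_j$, and $W\le4W_{r_j}$ on $C_n$. As $j$ passes $r_j$ and all these $n$ are at most $r_j$, we obtain~\eqref{eq:budget}. Consequently
\[
 \sum We\le\sum W\rho+\sum_j8\cdot2^{-j}<\infty\,.
\]

It remains to show that $e$ dominates each $f_j$ with $\sum Wf_j\le1$. Let $S=V\cap[0,j]$, so that $\max S=j$. Choose $n_0$ such that no $i\le j$ outside $V$ passes $n_0$, and such that $(S,n)$ is a job for all $n\ge n_0$.

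\medskip
\emph{For large $n$, the run of $(S,n)$ finishes.} We claim that a job whose set is an initial segment of $V$ is open at only finitely many stages. Otherwise, take a counterexample $(S',n')$ with $|S'|$ minimal. It is open at all large stages, because $V_s(n')\cap[0,\max S']$ is eventually constant. By minimality, it satisfies (M2) at all large stages. The stamp of level $n'$ is eventually constant and $S'\subseteq V$, so it also satisfies (M1) at all large stages. Then it moves infinitely often, which is impossible.

For $n\ge n_0$, the set $S$ is an initial segment of $V_s(n)$ for all large $s$. By the claim, the run of $(S,n)$ finishes.

\medskip
\emph{For large $n$, this run is never cancelled.} A job whose set contains an $i\le j$ outside $V$ can be open only on a level below $n_0$. So these jobs make finitely many moves in total. Choose $n_1\ge n_0$ larger than the stages of all these moves.

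Let $n\ge n_1$, and let the run of $(S,n)$ start at stage $s>n$. Suppose that it is cancelled by a move of $(S',n')$ at stage $t\ge s$. We have $j\in V_s(n)\subseteq V_t(n')$, and $S'$ is an initial segment of $V_t(n')$ that omits $j$. Hence $\max S'<j$. Since $t>n_1$, it follows that $S'\subseteq S$. With $I=[0,\max S']$ we get
\[
 S'\subseteq S\cap I\subseteq V_s(n')\cap I\subseteq V_t(n')\cap I=S'\,.
\]
So $S'$ is a proper initial segment of $S$, and $(S',n')$ was already open at stage $s$. This contradicts (M2) for the first move of $(S,n)$.

\medskip
On every large level we thus have a finished run for $f_j$ that is never cancelled. Its ceiling is at least $f_j$, so $e\ge2^{-j}f_j$ on that level. On the finitely many remaining objects, $f_j$ is finite and $e$ is positive. Hence $e$ dominates $f_j$.
\end{proof}

\section{The change needed to obtain a universal test}

\begin{theorem}\label{th:m}
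Let $G$ be a computable function with positive integer values. The following are equivalent.
\begin{enumerate}
\item[(a)] Some lower semicomputable semimeasure that dominates $m(x)/G(|x|)$ has a universal test.
\item[(b)] Some lower semicomputable semimeasure has a universal test $e$ with $e(x)\le G(|x|)$ for all $x$.
\item[(c)] $G$ is superpolynomial.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a). All $2^n$ strings of length $n$ have weight $\Omega(2^{-n}/(n^2G(n)))$. By Proposition~\ref{prop:lower} and~\eqref{eq:moments} with $N=2^n$, this is at most $2^{-n}n^{-a}$ for every $a$ and large $n$. This gives (c). Assume (b). By the same proposition, for every $a$ and large $n$, some string of length $n$ satisfies $e(x)\ge n^a$. This also gives (c).

Assume (c). Take $P$ and $e$ from Proposition~\ref{prop:schedule} in the unary case, so that $e(x)\le G(|x|)$. For rational $\alpha>0$, let
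\[
 P'(x)=\alpha\big(P(x)+m(x)/G(|x|)\big)\,.
\]
Then $P'$ is lower semicomputable and $\sum P'e\le\alpha(\sum Pe+1)$. For small $\alpha$, it is a semimeasure and $e$ is a test for it. If $f$ is any test for $P'$, then $\sum P\cdot\alpha f\le1$, so $e$ dominates $f$. This proves (a) and (b).
\end{proof}

\begin{theorem}\label{th:Q}
Let $Q$ be a computable function on strings with $Q\ge0$ and $\sum Q(x)=1$.
\begin{enumerate}
\item[(i)] Some lower semicomputable semimeasure that dominates $Q$ has a universal test if and only if
\[
 \sum_xQ(x)\log^a(1/Q(x))<\infty\qquad\text{for all }a>0\,.
\]
\item[(ii)] There are lower semicomputable semimeasures $P_1,P_2$ that both dominate $Q$ and for which $P_1(x)P_2(y)$ has a universal test if and only if
\[
 \sum_xQ(x)^\varepsilon<\infty\qquad\text{for all }\varepsilon>0\,.
\]
In that case one can take $P_1=P_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
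The two conditions are equivalent to~\eqref{eq:moments} and~\eqref{eq:renyi}. They are necessary by Propositions~\ref{prop:lower} and~\ref{prop:lowerProduct}.

For sufficiency, we first sort the strings. Let $y_1,y_2,\dots$ be all strings, ordered by length and then lexicographically. Compute rationals $R(y_i)$ with $Q(y_i)<R(y_i)<Q(y_i)+2^{-i}$. Since $\sum Q=1$, for each rational $\delta>0$ we can compute a finite set outside of which $R<\delta$. Hence we can computably list all strings in order of non-increasing $R$.

The statement of the theorem is invariant under computable permutations of the strings. We may therefore assume that $R(y_i)$ is non-increasing and that $Q\le R$. Let $u(n)=R(y_{2^n})$ be the value on the first string of length $n$, so that $Q(x)\le u(|x|)$. Before the permutation, fewer than $N$ strings satisfied $Q>q_N$ and fewer than $N$ had an index below $N$. So fewer than $2N$ strings satisfy $R>q_N+2^{-N}$. Thus
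\begin{equation}\label{eq:u}
 u(n)\le q_N+2^{-N}\qquad\text{for }N=2^{n-1},\ n\ge1\,.
\end{equation}

(i) By~\eqref{eq:moments} and~\eqref{eq:u}, the computable function
\[
 G(n)=\left\lceil\frac{2^{-n}}{(n+1)^2u(n)}\right\rceil
\]
is superpolynomial. Moreover, $m(x)/G(|x|)$ dominates $u(|x|)$, and hence $Q$. Now apply Theorem~\ref{th:m}.

(ii) By~\eqref{eq:renyi} and~\eqref{eq:u}, we have $u(n)2^{an}\to0$ for every $a$. Take $P$ and $e$ from Proposition~\ref{prop:schedule} in the binary case. Then $P\ge Q$. For small rational $\alpha>0$, the function $P_1=P_2=\alpha P$ is a semimeasure, and $e$ is a universal test for $P_1(x)P_2(y)$.
\end{proof}

\noindent\emph{Remark.} If $P$ dominates $Q$ and $0<\delta<1$ is rational, then $P$ and $(1-\delta)Q+\delta P$ dominate each other. So the semimeasures in the theorem can be taken to be arbitrarily small contaminations of $Q$.

\section{Oracles for semimeasures with a universal test}\label{sec:high}

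A set $A$ \emph{computes} $P$ if $P(x)$ can be evaluated with any given precision using the oracle $A$. An enumerable set $A$ is \emph{high} if its jump computes $\mathbf{0}''$. We use two classical facts.
\begin{itemize}
\item An enumerable set is high if and only if it computes a function that exceeds each computable function on all but finitely many arguments~\cite{Martin}.
\item If an enumerable set $A$ computes a function $D$, then $D$ is the pointwise limit of a computable sequence $D_s$, and $A$ computes for each argument a stage from which on the approximation is constant (the modulus lemma~\cite{Soare}).
\end{itemize}

\begin{theorem}\label{th:high}
An enumerable set $A$ computes some lower semicomputable semimeasure with a universal test if and only if $A$ is high. If $A$ is high and $G$ is as in Lemma~\ref{lem:rules}(i), then the semimeasure can be chosen positive, with a universal test bounded by $G(|x|)$.
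\end{theorem}

\begin{proof}
Suppose that $A$ computes $P$ and that $e$ is a universal test for $P$. We use the standard argument about eventually different functions (cf.~\cite{KMS}). For each $i\ge1$, some string $x$ of length $2i+1$ satisfies $P(x)e(x)<4^{-i}$. This inequality is enumerable relative to $A$, so $A$ computes such a string $x_i$.

Assume that $A$ is not high. By the two facts, there is a computable $h$ such that for infinitely many $i$ the approximation of $x_i$ is correct at stage $h(i)$. Hence there is a computable sequence $w_i$ with $|w_i|=2i+1$ and $w_i=x_i$ for infinitely many $i$. Let
\[
 f(w_i)=\min\left\{2^{-i}/P(w_i),\;2^i(e(w_i)+1)\right\},
\]
where $1/0=\infty$, and let $f$ be zero elsewhere. Then $f$ is a test for $P$, and $f(w_i)>2^ie(w_i)$ whenever $w_i=x_i$. This contradicts universality.

\medskip
Now suppose that $A$ is high. Let $D$ be an $A$-computable function that eventually exceeds each computable function, and let $D_s$ be its approximation from the second fact. Replacing $D_s(r)$ by $\min\{D_s(r),s\}$, we may assume that $D_s(r)\le s$. We repeat the unary construction of Proposition~\ref{prop:schedule}, with one more condition for a move at stage $s$:
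\begin{enumerate}
\item[(M3)] $D_s(r)\ne D_{s-1}(r)$, where $r$ is the stamp of the level.
\end{enumerate}
Given the current stamp $r$ of a level, $A$ computes a stage after which (M3) fails for this $r$. By simulating the construction up to that stage, we either find the next move on the level or learn that there is none. The level has finitely many moves, so $A$ computes $P$.

In the proof of Proposition~\ref{prop:schedule}, the extra condition only affects the claim that the run of $(S,n)$ finishes for large $n$. We prove this claim again, with the same notation. Let $t(r)$ be the first $t>r$ with $S\subseteq V_t(r)$. Since $S$ is a finite subset of $V$, this function is total and computable. Let $n\ge n_0$ be so large that $D(r)>t(r)$ for all $r\ge n$, and let $r$ be the final stamp of level $n$.

The last change of $D_s(r)$ happens at a stage $s\ge D(r)>t(r)$. At this stage, the stamp is $r$ and $S\subseteq V_s(r)\subseteq V_s(n)$. Since $n\ge n_0$, the set $S$ is an initial segment of $V_s(n)$. If the run of $(S,n)$ never finishes, then this job is open at stage $s$. The open job on level $n$ with the smallest set then satisfies (M1), (M2) and (M3), because its set is an initial segment of $S$. So it moves at stage $s>r$, which contradicts the choice of $r$.

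Thus the conclusions of Proposition~\ref{prop:schedule} still hold. For small rational $\alpha>0$, the function $\alpha P$ is a positive lower semicomputable semimeasure computed by $A$, and $e(x)\le G(|x|)$ is a universal test for it.
\end{proof}

\end{document}
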